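\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,bbm}
\usepackage[margin=2.54cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[theo]{Assumption}
\newtheorem{rema}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bF}{\mathbb F}
\newcommand{\bD}{\mathbb D}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\bfh}{\mathbf h}
\newcommand{\bfe}{\mathbf e}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\sfp}{\mathsf p}
\newcommand{\od}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ep}{\varepsilon}
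\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\tr}{\operatorname{trace}}

\begin{document}

\title[On the wellposedness threshold for the grid-sampling limit SDE]{On the wellposedness threshold for the grid-sampling limit SDE with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bender and Thuan proved that the grid-sampling limit SDE of continuous-time reinforcement learning is strongly wellposed under a mean-square Lipschitz condition. We obtain the same conclusion, in every dimension and without non-degeneracy, from an integral test for the truncated coefficients. The test covers finitely many actions controlling jumps of infinite variation, and H\"older or log-continuous policies when the jumps are less active. It is exact for every rotation invariant L\'evy measure in dimension at least three: beyond the threshold, no strong solution exists. For two actions, we also give exact criteria for symmetric jumps in any dimension, and for monotone policies and arbitrary jumps on the line.

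\bigskip
\noindent\textbf{Keywords.} Exploration; Osgood condition; Pathwise uniqueness; Poisson random measures; Reinforcement learning; Strong solutions.
\end{abstract}

\maketitle

\section{Introduction}

In the exploratory approach to continuous-time reinforcement learning, which goes back to \cite{WZZ20}, the actor draws its actions from a state-dependent distribution; see \cite{GLZ24} for models with jumps and \cite{JOZ25} for the error caused by drawing on a time grid. By refining the grid, Bender and Thuan \cite{BN26} arrived at the \emph{grid-sampling limit SDE}, which is driven by white noise martingale measures and a Poisson random measure. They showed in \cite[Theorem 4.2]{BN24} that it has a unique strong solution if its coefficients are Lipschitz in a mean-square sense. In Section~\ref{sec:setting}, we recall this theorem and explain why it is too restrictive when the jumps are controlled through finitely many actions. The jump coefficient then changes by a large amount on a small set of marks, and a second moment gives too much weight to such changes.

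Several weaker conditions are known for SDEs with jumps. In arbitrary dimension, there are the monotonicity condition \cite{GK80,MS19}, the $L^1$-Lipschitz condition \cite{Gr92}, Osgood versions of both \cite{XZ19}, and, for non-degenerate noise, versions with Sobolev weights \cite{Xi17,XZ20}. They measure the increments of the jump coefficient by a first or second moment. The finer results known to us need special structure, namely stable noise \cite{Ko82,Ba03,Tu06,Fo13} or order preserving jumps on the line \cite{FL10,DL12}. Closest to this note are the work of Fournier \cite{Fo13}, which treats one-dimensional stable jumps of index $\alpha<1$ with an $\alpha$-H\"older intensity, and the extension by Tsuchiya \cite{Tu06} of the multidimensional test of Watanabe and Yamada \cite{WY71} to rotation invariant stable noise.

In Section~\ref{sec:main}, we prove our main result, Theorem~\ref{thm:main}. It involves two moduli, a modulus $\rho$ for the regularity of the policy and a modulus $H$ for the activity of the noise, and it gives strong wellposedness whenever $\int_0^1\od H/\rho=\infty$. The theorem contains \cite[Theorem 4.2]{BN24}, and the choices $H(r)=r$ and $H(r)=r^2$ give back the usual Osgood conditions. Other choices reach further. For instance, a policy with modulus of continuity $1/\log(\e/r)$ may control symmetric variance gamma jumps. In Section~\ref{sec:converse}, we prove the converse for rotation invariant jumps in dimension at least three, with no regularity assumption on the L\'evy measure. In particular, for non-degenerate softmax policies and jumps of index $\alpha$, a strong solution exists for some sampling mechanism if and only if $\alpha\le1$. The test is not necessary for all coefficients, since recurrence can help in low dimensions. Section~\ref{sec:two} determines the exact threshold for a model with two actions, low dimensions included. The passage from pathwise uniqueness to strong existence is carried out in the appendix.

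Our notation follows \cite{BN24}. The letters $c$ and $C$ denote positive constants which may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\section{The Lipschitz condition and finite action spaces}\label{sec:setting}

Let $(\nu_t)_{t\in[0,T]}$ be a kernel of L\'evy measures on $\bR^q_0=\bR^q\setminus\{0\}$ with $\int_0^T\!\int|z|^2\nu_t(\od z)\od t<\infty$. Put $E:=\bR^q_0\times[0,1]^d$, write $e=(z,u)$ for its points, and let $\mu_t(\od e):=\nu_t(\od z)\od u$. The noise consists of independent white noise martingale measures $M_B=(M_{B^{(1)}},\dots,M_{B^{(p)}})$ on $[0,T]\times[0,1]^d$ with intensity $\od t\,\od u$, and of an independent Poisson random measure $M_J$ on $[0,T]\times E$ with compensator $\mu_t(\od e)\od t$.

The system has Borel coefficients $b(t,x,\theta)\in\bR^m$, $a(t,x,\theta)\in\bR^{m\times p}$ and $\gamma(t,x,\theta,z)\in\bR^m$, where $\theta\in\bR^d$ is the action. A randomized policy is a Borel map $\bfh\colon[0,T]\times\bR^m\times[0,1]^d\to\bR^d$. Substituting $\theta=\bfh(t,x,u)$ defines $b_\bfh(t,x,u)$, $a_\bfh(t,x,u)$ and $\gamma_\bfh(t,x,e)$. With $\bar b(t,x):=\int b_\bfh(t,x,u)\od u$, the grid-sampling limit SDE reads
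\begin{equation}\label{eq:SDE}
\begin{split}
X_t=x_0&+\int_0^t\bar b(s,X_{s-})\od s+\int_{(0,t]\times[0,1]^d}a_\bfh(s,X_{s-},u)M_B(\od s,\od u)\\
&+\int_{(0,t]\times E}\gamma_\bfh(s,X_{s-},e)\tilde M_J(\od s,\od e).
\end{split}
\end{equation}
A \emph{solution} is a c\`adl\`ag adapted process satisfying \eqref{eq:SDE} on some stochastic basis with the usual conditions, relative to which $M_B$ and $M_J$ are white noises and a Poisson random measure. It is \emph{strong} if it is adapted to the augmented filtration of $(M_B,M_J)$. \emph{Pathwise uniqueness} means that two solutions on the same basis, with the same noise and initial value, are indistinguishable.

We write $\|\cdot\|$ for the norm of $L^2(\od u)$, matrices carrying the Frobenius norm, and $\|\cdot\|_t$ for the norm of $L^2(\mu_t)$. For given $(t,x,y)$, we abbreviate
\begin{align*}
w&:=x-y,&\delta b&:=\bar b(t,x)-\bar b(t,y),\\
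\delta a&:=a_\bfh(t,x,\cdot)-a_\bfh(t,y,\cdot),&\delta\gamma&:=\gamma_\bfh(t,x,\cdot)-\gamma_\bfh(t,y,\cdot).
\end{align*}

\begin{theo}[Theorem 4.2 in \cite{BN24}]\label{thm:BN}
Suppose that $t\mapsto\|b_\bfh(t,0,\cdot)\|^2+\|a_\bfh(t,0,\cdot)\|^2+\|\gamma_\bfh(t,0,\cdot)\|_t^2$ is finite and integrable and that, for all $(t,x,y)$,
\begin{equation}\label{eq:Lip}
\int|b_\bfh(t,x,u)-b_\bfh(t,y,u)|\od u+\|\delta a\|+\|\delta\gamma\|_t\le C|w|.
\end{equation}
Then \eqref{eq:SDE} has a unique strong solution. It satisfies
\begin{equation}\label{eq:moment}
\bE\Big[\sup_{t\le T}|X_t|^2\Big]\le K(1+|x_0|^2)
\end{equation}
with $K$ independent of $x_0$, and its law solves the martingale problem on $C^2_c(\bR^m)$ for
\[
\cL_\bfh f=\langle\bar b,\nabla f\rangle+\frac12\int\tr[a_\bfh^{\mathsf T}\nabla^2f\,a_\bfh]\od u+\int_E\big(f(\cdot+\gamma_\bfh)-f-\langle\gamma_\bfh,\nabla f\rangle\big)\od\mu_t.
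\]
\end{theo}

Suppose now that the actions lie in a finite set $\mathsf A$ and are drawn with probabilities $\sfp_\theta(t,x)$. Any $\bfh$ which produces these probabilities is called an \emph{execution} of $\sfp$. The relevant quantity is the probability that the same draw leads to different actions in two states,
\[
D(t,x,y):=\Leb\{u:\bfh(t,x,u)\ne\bfh(t,y,u)\}.
\]
One has
\begin{equation}\label{eq:TV}
\frac12\sum_{\theta\in\mathsf A}|\sfp_\theta(t,x)-\sfp_\theta(t,y)|\le D(t,x,y)\le|\mathsf A|\sum_{\theta\in\mathsf A}|\sfp_\theta(t,x)-\sfp_\theta(t,y)|.
\end{equation}
Here the first inequality holds for every execution, and the second for the quantile execution, which cuts $[0,1]$ into consecutive intervals of lengths $\sfp_\theta$. If $\gamma=\theta z$ with real actions and $\nu_t=\nu\neq0$, then $\|\delta\gamma\|_t^2\asymp D(t,x,y)$. Hence \eqref{eq:Lip} gives $|\sfp_\theta(t,x)-\sfp_\theta(t,y)|\le C|w|^2$. In this model, Theorem~\ref{thm:BN} therefore applies only to policies which ignore the state.

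\section{The truncated Osgood condition}\label{sec:main}

A \emph{modulus} is a continuous non-decreasing function on $[0,1]$ which vanishes at $0$ and only there. For two moduli $\rho$ and $H$, Tonelli's theorem gives
\begin{equation}\label{eq:parts}
\int_0^1\frac{\od H(r)}{\rho(r)}=\frac{H(1)}{\rho(1)}+\int_0^1H(r)\,\od\Big(-\frac1{\rho(r)}\Big).
\end{equation}
Thus the convergence of this integral depends on $\rho$ and $H$ only up to $\asymp$.

To decide whether two solutions move further apart than $r$, one need not know by how much a jump overshoots this distance. We therefore subtract the overshoot from the usual monotonicity expression and define, for $|w|\le r$,
\begin{equation}\label{eq:Q}
Q(t,x,y,r):=2\langle w,\delta b\rangle+\|\delta a\|^2+\|\delta\gamma\|_t^2-\int_E\big(|w+\delta\gamma|^2-r^2\big)^+\od\mu_t\in[-\infty,\infty).
\end{equation}
The last two terms together are the integral of $|w+\delta\gamma|^2\wedge r^2-|w|^2-2\langle w,\delta\gamma\rangle$. This integrand is at most $|\delta\gamma|^2$, and also at most $r^2-2\langle w,\delta\gamma\rangle$. Consequently,
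\begin{equation}\label{eq:Pruitt}
Q(t,x,y,r)\le2\langle w,\delta_rb\rangle+\|\delta a\|^2+\int_E(|\delta\gamma|^2\wedge r^2)\od\mu_t,\qquad\delta_rb:=\delta b-\int_{\{|\delta\gamma|>r\}}\delta\gamma\,\od\mu_t.
\end{equation}

\begin{assum}\label{ass:main}\leavevmode
\begin{enumerate}[(A1)]
\item The functions $b_\bfh(t,x,\cdot)$ are integrable, and there is a finite $G\in L^1([0,T])$ with
\[
|\bar b(t,x)|^2+\|a_\bfh(t,x,\cdot)\|^2+\|\gamma_\bfh(t,x,\cdot)\|_t^2\le G(t)(1+|x|^2).
\]
\item For every $(t,x)$, one has $|\delta b|+\|\delta a\|+\|\delta\gamma\|_t\to0$ as $y\to x$.
\item There are moduli $\rho$ and $H$ with
\begin{equation}\label{eq:test}
\int_0^1\frac{\od H(r)}{\rho(r)}=\infty
\end{equation}
such that, for all $t$ and $0<|x-y|\le r\le1$,
\begin{equation}\label{eq:cond}
Q(t,x,y,r)\le\big(k(t,x)+k(t,y)\big)\,r^2\Big(1+\frac{\rho(|x-y|)}{H(r)}\Big).
\end{equation}
Here $k\ge0$ is a Borel function with $\int_0^Tk(t,X_t)\od t<\infty$ a.s.\ for every solution $X$.
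\end{enumerate}
\end{assum}

The requirement on $k$ holds if $k$ is an integrable function of $t$ times a locally bounded function of $x$. Singular weights are admissible whenever a Krylov estimate is available.

\begin{theo}\label{thm:main}
Under Assumption~\ref{ass:main}, pathwise uniqueness holds for \eqref{eq:SDE}, and there is a strong solution for every $x_0\in\bR^m$. It satisfies \eqref{eq:moment}, and its law solves the martingale problem for $\cL_\bfh$.
\end{theo}

The proof combines an exit estimate in the manner of Pruitt \cite{Pr81} with the idea, familiar from Engelbert and Schmidt \cite{ES85}, that a process cannot leave a point at which its time change diverges. Step 3 uses the argument behind Jeulin's lemma \cite{Je82}.

\begin{proof}
By Proposition~\ref{prop:Euler}, only pathwise uniqueness has to be shown. Let $X$ and $Y$ be two solutions, $Z:=X-Y$ and $k_t:=k(t,X_t)+k(t,Y_t)$. We may assume $k\ge1$.

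\smallskip\noindent\textbf{\textit{Step 1: A clock.}} Fix $R>0$ and define, for $\ell>0$,
\begin{align*}
\tau&:=T\wedge\inf\Big\{t:|Z_t|>1\text{ or }\int_0^tk_s\od s\ge R\Big\},&A_t&:=\int_0^{t\wedge\tau}k_s\rho(|Z_s|)\od s,\\
\tau_\ell&:=\tau\wedge\inf\{t:A_t\ge\ell\},&\eta(\ell)&:=\bE\Big[\int_0^{\tau_\ell}k_s\1_{\{Z_s\ne0\}}\od s\Big].
\end{align*}
As $\ell\downarrow0$, the times $\tau_\ell$ decrease to a time at which $A$ is still zero. Before that time, $Z_s=0$ for almost every $s$. Hence $\eta(\ell)\to0$ by dominated convergence.

\smallskip\noindent\textbf{\textit{Step 2: The exit estimate.}} We claim that
\begin{equation}\label{eq:exit}
\bP\Big(\sup_{t\le\tau_\ell}|Z_t|>r\Big)\le\eta(\ell)+\frac{\ell}{H(r)},\qquad0<r\le1.
\end{equation}
Let $\sigma:=\tau_\ell\wedge\inf\{t:|Z_t|>r\}$. Then $|Z|\le r$ on $[0,\sigma)$, and $|Z_\sigma|$ can exceed $r$ only through a jump. Thus, with $\delta\gamma$ evaluated at $(s,X_{s-},Y_{s-})$,
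\[
|Z_\sigma|^2\wedge r^2=|Z_\sigma|^2-\int_{(0,\sigma]\times E}\big(|Z_{s-}+\delta\gamma|^2-r^2\big)^+M_J(\od s,\od e).
\]
Both terms on the right are integrable, because every solution satisfies \eqref{eq:moment} under (A1). For the same reason, the local martingale in It\^o's formula for $|Z|^2$ is a martingale. Using this formula for the first term and compensation for the second, we obtain
\[
\bE[|Z_\sigma|^2\wedge r^2]=\bE\Big[\int_0^\sigma Q(s,X_s,Y_s,r)\od s\Big]\le r^2\Big(\eta(\ell)+\frac{\ell}{H(r)}\Big).
\]
The inequality follows from \eqref{eq:cond}, $Q(s,x,x,r)=0$ and $A_\sigma\le\ell$. Since $|Z_\sigma|\ge r$ on the event in \eqref{eq:exit}, the claim is proved.

\smallskip\noindent\textbf{\textit{Step 3: The clock does not start.}} Choose $1=r_0>r_1>\cdots$ with $H(r_j)=2^{-j}H(1)$. Then $r_j\downarrow0$ and $\int_{r_j}^{r_{j-1}}\od H/\rho\le H(r_j)/\rho(r_j)$, so that $\sum_jH(r_j)/\rho(r_j)=\infty$. Fix $\ep>0$ and put
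\[
\ell_j:=\ep H(r_j),\qquad F_j:=\{A_T\ge\ell_j\}\cap\Big\{\sup_{t\le\tau_{\ell_j}}|Z_t|\le r_j\Big\}.
\]
On $F_j$, the clock advances by $\ell_j/2$ between $\tau_{\ell_{j+1}}$ and $\tau_{\ell_j}$, at a speed of at most $k_s\rho(r_j)$. These time intervals do not overlap, and so
\[
\frac\ep2\sum_j\frac{H(r_j)}{\rho(r_j)}\1_{F_j}\le\int_0^\tau k_s\od s\le R.
\]
Taking expectations shows that $\liminf_j\bP(F_j)=0$. On the other hand, \eqref{eq:exit} and Step 1 yield
\[
\bP(F_j)\ge\bP(A_T\ge\ell_j)-\eta(\ell_j)-\ep\longrightarrow\bP(A_T>0)-\ep.
\]
As $\ep$ is arbitrary, $A_T=0$ a.s. Hence $\tau_\ell=\tau$ for all $\ell$, and letting $\ell\downarrow0$ in \eqref{eq:exit} gives $Z=0$ on $[0,\tau]$. By right-continuity, $\tau=T$ on $\{\int_0^Tk_s\od s<R\}$. It remains to let $R\to\infty$.
\end{proof}

\begin{rema}\label{rem:known}
Each of the following conditions, imposed for $0<|w|\le1$, implies (A3).
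\begin{enumerate}[(1)]
\item $2\langle w,\delta b\rangle+\|\delta a\|^2+\|\delta\gamma\|_t^2\le\rho(|w|)$ with $\int_0^1r\,\od r/\rho(r)=\infty$. Drop the overshoot in \eqref{eq:Q} and take $H(r)=r^2$. The case $\rho(r)=Cr^2$ shows that Theorem~\ref{thm:main} contains Theorem~\ref{thm:BN}.
\item Both $2\langle w,\delta b\rangle+\|\delta a\|^2$ and $\int(|\delta\gamma|^2\wedge|w||\delta\gamma|)\od\mu_t$ are at most $|w|\rho(|w|)$, with $\int_0^1\od r/\rho(r)=\infty$; compare \cite{Gr92,XZ19}. Then \eqref{eq:Pruitt} gives $Q\le4r\rho(|w|)$, and we take $H(r)=r$.
\item Each of $\langle w,\delta_{|w|}b\rangle$, $\|\delta a\|^2$ and $\int(|\delta\gamma|^2\wedge|w|^2)\od\mu_t$ is at most $C|w|^2$. Then $\int(|\delta\gamma|^2\wedge r^2)\od\mu_t\le Cr^2$ and $|\delta_rb-\delta_{|w|}b|\le r\mu_t(|\delta\gamma|>|w|)\le Cr$, whence $Q\le Cr^2$.
\end{enumerate}
Conditions (1) and (2) are of known types. Condition (3) says that, once the drift is compensated accordingly, the squared difference quotient of $\gamma_\bfh$ in Theorem~\ref{thm:BN} may be cut off at $1$.
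\end{rema}

We now return to the policies of Section~\ref{sec:setting}, although the action set need not be finite.

\begin{assum}\label{ass:switch}
The measure $\nu_t=\nu$ is constant in time and has infinite mass, and $a$ does not depend on the action. The functions $b(t,\cdot,\theta)$, $a(t,\cdot)$ and $|z|^{-1}\gamma(t,\cdot,\theta,z)$ are Lipschitz and bounded at the origin, uniformly in $t$, $z$ and $\theta$ in the range of $\bfh$.
\end{assum}

Two moduli are attached to such a L\'evy measure:
\[
H_0(r):=\frac{r^2}{\int(|z|^2\wedge r^2)\nu(\od z)},\qquad H_1(r):=\frac{r^2}{r+\int(|z|^2\wedge r|z|)\nu(\od z)}.
\]

\begin{coro}\label{cor:switch}
Let Assumption~\ref{ass:switch} hold, and let $D(t,x,y)\le C\rho(|w|)$ for $|w|\le1$ and a modulus $\rho$. Then the conclusions of Theorem~\ref{thm:main} hold in each of the following cases:
\begin{enumerate}[\rm(a)]
\item $\int_0^1\od H_1/\rho=\infty$;
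\item $\int_0^1\od H_0/\rho=\infty$, $\nu$ is symmetric, $\gamma$ is odd in $z$, and $\bar b(t,\cdot)$ is locally Lipschitz, uniformly in $t$.
\end{enumerate}
\end{coro}

\begin{proof}
Condition (A1) is clear. Let $|w|\le r\le1$, and let $C_x$ denote a locally bounded function of $x$. We have $\|\delta a\|\le C|w|$ and $|\delta b|\le C|w|+C_xD$. For those $u$ for which the two actions agree, $|\delta\gamma|\le C|z||w|$. For the others, $|\delta\gamma|\le C_x|z|$. This gives (A2).

The first set of $u$ contributes at most $C|w|^2$ to the jump terms in \eqref{eq:Q}. As in \eqref{eq:Pruitt}, each $u$ in the second set contributes at most
\[
\int(|\delta\gamma|^2\wedge r^2)\od\nu-2\int_{\{|\delta\gamma|>r\}}\langle w,\delta\gamma\rangle\od\nu\le3\int(|\delta\gamma|^2\wedge r|\delta\gamma|)\od\nu.
\]
Thus $Q\le C_xr^2(1+D/H_1(r))$, which settles (a). In case (b), the second integral on the left vanishes and $|\delta b|\le C_x|w|$, so that $Q\le C_xr^2(1+D/H_0(r))$.
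\end{proof}

\begin{rema}\label{rem:index}
Say that $\nu$ has \emph{index} $\alpha\in[0,2)$ if it has a density $\asymp|z|^{-q-\alpha}$ near the origin. For $\alpha\le1$, one has $H_1(r)\ge cr/\log(\e/r)$. By \eqref{eq:TV}, case (a) then covers the quantile execution of all Lipschitz action probabilities. This includes normal inverse Gaussian jumps, which have infinite variation.

Moreover, $H_0(r)\asymp r^\alpha$ for $\alpha>0$, and $H_0(r)\asymp1/\log(\e/r)$ for $\alpha=0$. Since $\rho=H_0$ always satisfies the test in (b), this case covers $\alpha$-H\"older probabilities for $0<\alpha\le1$, and the modulus $1/\log(\e/r)$ for variance gamma jumps. In contrast, for $\gamma=\theta z$ and $b=0$, conditions (1) and (2) of Remark~\ref{rem:known} cover no H\"older class of exponent less than one.
\end{rema}

\section{The converse for rotation invariant jumps}\label{sec:converse}

From now on, $\nu_t=\nu$ and $\mu_t=\mu$. For $f\in C^2_b(\bR^m)$, the drift of $f(X-Y)$ along two solutions with the same noise is
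\[
\cA f(t,x,y):=\langle\nabla f(w),\delta b\rangle+\frac12\int\tr[\delta a^{\mathsf T}\nabla^2f(w)\delta a]\od u+\int_E\big(f(w+\delta\gamma)-f(w)-\langle\nabla f(w),\delta\gamma\rangle\big)\od\mu.
\]
We first give a criterion for non-existence. It uses the stability of strong solutions under small perturbations of the noise, an idea which we take from Tsirelson \cite{Ts97}; see also \cite{Ba82,BBC04,LR02} for equations in which two solutions separate. Our perturbation redraws the action at very small jumps, but only while the two solutions coincide.

\begin{prop}\label{prop:no}
Assume {\rm(A1)}. Let $0\le V_n\in C^2_b(\bR^m)$ increase to a bounded continuous function $V$ with $V(0)=0$. Suppose that there are a ball $U$ centered at $x_0$ and constants $c_0,C_0>0$ such that:
\begin{enumerate}[\rm(i)]
\item for all $t$ and $x\ne y$ in $U$, $\inf_n\cA V_n(t,x,y)\ge-C_0$ and $\liminf_n\cA V_n(t,x,y)\ge c_0$;
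\item for every $\ep>0$ there is $\ep'\in(0,\ep)$ such that, for all $t$ and $x\in U$,
\[
\int_{\{\ep'<|z|<\ep\}}\iint V\big(\gamma_\bfh(t,x,z,u)-\gamma_\bfh(t,x,z,u')\big)\od u\,\od u'\,\nu(\od z)\ge c_0.
\]
\end{enumerate}
Then \eqref{eq:SDE} has no strong solution starting from $x_0$.
\end{prop}

\begin{proof}
Suppose that $X=\Phi(M_B,M_J)$ is a strong solution. Here we regard $M_B$ as a sequence of independent Brownian motions and give point measures on $[0,T]\times E$ the vague topology, so that $\Phi$ is a Borel map on a Polish space. Attach an additional independent uniform mark $u'\in[0,1]^d$ to each atom of $M_J$, and let $\bF$ be the augmented filtration of $M_B$ and the enlarged point measure.

Let $M'$ arise from $M_J$ by substituting $u'$ for $u$ on a predictable set of pairs $(t,z)$. Its compensator is still $\mu(\od e)\od t$. Hence $M'$ is an $\bF$-Poisson random measure independent of $M_B$, see \cite[Theorems II.6.2 and II.6.3]{IW89}, and $\Phi(M_B,M')$ is an $\bF$-adapted solution driven by $(M_B,M')$. For each rational $t$, its value at $t$ is a.s.\ a fixed Borel function of the noise up to $t$. Therefore, if two such measures agree before some random time, so do the corresponding solutions.

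Fix $\ep$ and $\ep'$ as in (ii). Let $T_1<T_2<\cdots$ be the finitely many times of the atoms with $\ep'<|z|<\ep$, with $T_0=0$ and with $T_j=\infty$ once they are exhausted. Put $M^0:=M_J$ and $Y^j:=\Phi(M_B,M^j)$. We obtain $M^j$ from $M^{j-1}$ by making the substitution on the predictable set
\[
\{(t,z):T_{j-1}<t\le T_j,\ Y^{j-1}_{t-}=X_{t-},\ \ep'<|z|<\ep\},
\]
which can affect only the atom at $T_j$. Let $M^\ep$ be the result of all these substitutions, and $Y^\ep:=\Phi(M_B,M^\ep)$. Then $Y^\ep=Y^{j-1}$ before $T_j$. Thus $Y^\ep$ uses the mark $u'$ exactly when $\ep'<|z|<\ep$ and $Y^\ep_{t-}=X_{t-}$.

The measures $M^\ep$ and $M_J$ agree on $\{|z|\ge\ep\}$. So $(M_B,M^\ep)\to(M_B,M_J)$ as $\ep\to0$, and all these pairs have the same law. By Lusin's theorem, $Z^\ep_t:=X_t-Y^\ep_t\to0$ in probability for every $t$. The processes $Z^\ep$ are tight in the Skorokhod topology, by \eqref{eq:moment}, \eqref{eq:Aldous} and Aldous' criterion. Consequently,
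\begin{equation}\label{eq:close}
\sup_{t\le T}|Z^\ep_t|\to0\quad\text{in probability.}
\end{equation}
Let $\tau^\ep$ be the first time at which $X$ or $Y^\ep$ leaves $U$, capped at $T$. Since $X$ needs a positive time to leave the ball of half the radius, \eqref{eq:close} implies $\liminf_{\ep\to0}\bE[\tau^\ep]>0$.

Note that $V_n(0)=0$ and $\nabla V_n(0)=0$. By It\^o's formula, the drift of $V_n(Z^\ep)$ equals $\cA V_n(t,X_t,Y^\ep_t)$ on $\{Z^\ep_t\ne0\}$. On $\{Z^\ep_t=0\}$, it equals the integral in (ii) with $V_n$ and $X_t$ in place of $V$ and $x$. Taking expectations and applying Fatou's lemma as $n\to\infty$, we get
\[
\bE[V(Z^\ep_{\tau^\ep})]\ge c_0\,\bE[\tau^\ep].
\]
The left-hand side tends to zero by \eqref{eq:close}, which is a contradiction.
\end{proof}

For symmetric jumps and Lipschitz drift and volatility, \eqref{eq:Pruitt} reduces (A3) to an upper bound for $\int(|\delta\gamma|^2\wedge r^2)\od\mu$. The next theorem reverses both this bound and the test \eqref{eq:test}.

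\begin{theo}\label{thm:converse}
Let $m=q\ge3$, $d=1$ and $\gamma(t,x,\theta,z)=\theta z$, let $\nu$ be rotation invariant, and assume {\rm(A1)}. Let $\rho$ and $H$ be moduli with $\int_0^1\od H/\rho<\infty$. Suppose that, for some $\kappa>0$, all $t$ and all $x\neq y$ near $x_0$, one has $|\delta b|+\|\delta a\|\le C|w|$ and
\begin{gather}
\int_E(|\delta\gamma|^2\wedge r^2)\od\mu\ge\kappa r^2\frac{\rho(|w|)}{H(r)},\qquad|w|\le r\le1,\label{eq:lower}\\
\Leb\{(u,u'):|\bfh(t,x,u)-\bfh(t,x,u')|\ge\kappa\}\ge\kappa.\label{eq:explore}
\end{gather}
Then \eqref{eq:SDE} has no strong solution starting from $x_0$.
\end{theo}

\begin{proof}
The function $f(w):=1-(1+|w|^2)^{-1/2}$ satisfies $f(w)\asymp1\wedge|w|^2$ and
\[
|w||\nabla f(w)|+|w|^2|\nabla^2f(w)|\le Cf(w),\qquad\Delta f(w)=\frac{m+(m-3)|w|^2}{(1+|w|^2)^{5/2}}>0.
\]
Let $\bar f(w,s)$ be its mean over the sphere with center $w$ and radius $s$. The derivative $\partial_s\bar f$ is $s/m$ times the mean of $\Delta f$ over the corresponding ball. Hence
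\begin{equation}\label{eq:mean}
\bar f(w,s)-f(w)\ge c\,(1\wedge s^2)\1_{\{|w|\le1\}}.
\end{equation}
By \eqref{eq:parts}, $\Lambda(\od r):=H(r)\,\od(-1/\rho(r))$ is a finite measure on $(0,1]$. We apply Proposition~\ref{prop:no} with
\[
V_n(w):=\int_{[1/n,1]}f(w/r)\Lambda(\od r),\qquad V(w):=\int_{(0,1]}f(w/r)\Lambda(\od r).
\]

The drift and diffusion terms of $\cA V_n$ are at least $-CV(w)$. For fixed $u$, the vector $\delta\gamma$ is a multiple of $z$, so we may average the jump integrand over spheres. By \eqref{eq:mean} and \eqref{eq:lower}, the jump term is at least
\[
c\int_{[|w|\vee n^{-1},1]}\int_E\Big(1\wedge\frac{|\delta\gamma|^2}{r^2}\Big)\od\mu\,\Lambda(\od r)\ge c\kappa\rho(|w|)\Big(\frac1{\rho(|w|\vee n^{-1})}-\frac1{\rho(1)}\Big).
\]
The right-hand side is non-negative and tends to $c\kappa(1-\rho(|w|)/\rho(1))$. This proves (i) for a small ball $U$.

By \eqref{eq:explore}, the integral in (ii) is at least $\kappa\int_{\{\ep'<|z|<\ep\}}V(\kappa z)\nu(\od z)$. Since $V$ is bounded, it suffices to show that $\int V(\kappa z)\nu(\od z)=\infty$. Fix one value of $t$. By (A1), $\|\bfh(t,x,\cdot)\|$ is bounded near $x_0$. Thus \eqref{eq:lower} with $|w|=r$ gives $\rho(r)/H(r)\le C\int(1\wedge|z|^2/r^2)\nu(\od z)$ for all $r$ below some $r_*>0$. Therefore,
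\[
\int V(\kappa z)\nu(\od z)\ge c\int_0^{r_*}\frac{\rho(r)}{H(r)}\Lambda(\od r)=c\int_0^{r_*}\od\log\rho(r)=\infty.\qedhere
\]
\end{proof}

\begin{coro}\label{cor:iff}
Let $m=q\ge3$, $d=1$ and $\gamma=\theta z$, let $\nu$ be rotation invariant, and let Assumption~\ref{ass:switch} hold with a finite action set.
\begin{enumerate}[\rm(a)]
\item Suppose that $\bar b(t,\cdot)$ is locally Lipschitz, uniformly in $t$, that $\sup_{t,x,\theta}\sfp_\theta(t,x)<1$, and that $D(t,x,y)\asymp\rho(|w|)$ for $|w|\le1$. Then \eqref{eq:SDE} has a strong solution if and only if $\int_0^1\od H_0/\rho=\infty$.
\item Suppose that $\sfp=(\sfp_\theta)_\theta$ is a Lipschitz $C^1$-function of $x$ alone, whose Jacobian at $x_0$ has rank $m$. Then some execution of $\sfp$ admits a strong solution starting from $x_0$ if and only if
\[
\int_0^1\frac{\od r}{\int(|z|^2\wedge r^2)\nu(\od z)}=\infty.
\]
For $\nu$ of index $\alpha$, this means $\alpha\le1$.
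\end{enumerate}
\end{coro}

\begin{proof}
Distinct actions are a positive distance apart, so $\int(|\delta\gamma|^2\wedge r^2)\od\mu\ge cr^2D/H_0(r)$. Part (a) now follows from Corollary~\ref{cor:switch}(b) and Theorem~\ref{thm:converse}. In (b), $\bar b$ is locally Lipschitz and does not depend on the execution. The vector $\sfp(x_0)$ is not a point mass, since the Jacobian would then vanish. By \eqref{eq:TV}, $D\le C|w|$ for the quantile execution, and $D\ge c|w|$ near $x_0$ for every execution. We apply the same two results with $\rho(r)=r$ and use \eqref{eq:parts}.
\end{proof}

\begin{rema}\label{rem:every}
Every concave modulus occurs in (a), already with two actions and $b=0$. Indeed, a concave modulus can be written as $\rho(r)=\rho(1)\bE[1\wedge r/\zeta]$ for a random variable $\zeta\in(0,1]$. From $u$, generate independently $\zeta$, two uniform variables $U_1,U_2$ on $[0,1]$, and a uniform index $i\in\{1,\dots,m\}$. Put
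\[
\bfh(x,u):=\lfloor2U_1+U_2x_i/\zeta\rfloor\bmod2.
\]
Both actions have probability $1/2$. Given $(U_2,\zeta,i)$, the actions at $x$ and $y$ differ with probability $\operatorname{dist}(U_2w_i/\zeta,2\mathbb Z)$. The mean of this over $U_2$ is $\asymp1\wedge|w_i|/\zeta$, and so $D\asymp\rho(|w|)$ for $|w|\le1$. Hence the test in Corollary~\ref{cor:switch}(b) cannot be weakened for any radial profile of $\nu$ or any concave $\rho$.
\end{rema}

\section{The two-action SDE}\label{sec:two}

In this section, the actor switches the jumps on or off. We take $q=m\ge1$, $d=1$, actions in $\{0,1\}$, $\gamma=\theta z$, and constant $b$ and $a$. We assume that $\nu$ has infinite mass and write $\sfp:=\sfp_1$. Let $L$ be the centered pure-jump L\'evy process with L\'evy measure $\nu$, let $\cL$ be its generator, and let $\bfe$ be an independent exponential time of mean one. In each of the following two situations, we define a modulus $\rho$ and a number $J\in(0,\infty]$.
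\begin{enumerate}
\item[(S)] The measure $\nu$ is symmetric, $\rho$ is a concave modulus, and $J:=\bE[1/\rho(|L_\bfe|\wedge1)]$.
\item[(M)] The dimension is $m=1$, $\bfh(t,x,u)=\1_{\{u<\sfp(x)\}}$ with $\sfp$ non-decreasing, $\rho(r)=r$, and
\[
J:=\int_1^\infty\frac{\bE[\e^{-\lambda S}]}{\bE[\e^{-\lambda I}]}\,\bE\big[\e^{-\lambda|I-I'|}\big]\od\lambda.
\]
Here $S:=\sup_{t\le\bfe}L_t$, $I:=-\inf_{t\le\bfe}L_t$, and $I'$ is an independent copy of $I$.
\end{enumerate}

\begin{theo}\label{thm:two}
Assume {\rm(S)} or {\rm(M)}.
\begin{enumerate}[\rm(a)]
\item If $J=\infty$ and $D(t,x,y)\le C\rho(|w|)$ for $|w|\le1$, then the conclusions of Theorem~\ref{thm:main} hold.
\item If $J<\infty$ and, for some $\kappa>0$, one has $D(t,x,y)\ge\kappa\rho(|w|)$ and $\kappa\le\sfp(t,x)\le1-\kappa$ for all $t$ and all $x,y$ near $x_0$, then there is no strong solution starting from $x_0$.
\end{enumerate}
\end{theo}

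For (M), we use the Wiener--Hopf factorization \cite[Theorem 6.15]{Ky14}. It states that
\begin{equation}\label{eq:WH}
\bE[\e^{i\xi L_\bfe}]=\bE[\e^{i\xi S}]\,\bE[\e^{-i\xi I}],\qquad\frac1{\bE[\e^{-sS}]}=\phi(s):=1+\beta s+\int_0^\infty(1-\e^{-sy})\Pi(\od y)
\end{equation}
for $\xi\in\bR$ and $\operatorname{Re}s\ge0$, where $\beta\ge0$ and $\Pi$ is a measure with $\int(1\wedge y)\Pi(\od y)<\infty$.

\begin{proof}
Let $\Lambda$ be the measure on $(0,1]$ with $\Lambda([s,1])=1/\rho(s)$. We construct even functions $v_r\in C^2_b(\bR^m)$, with norms bounded for $r$ in compact subsets of $(0,1]$, and functions $g_r\ge0$, such that:
\begin{enumerate}[(P1)]
\item $|v_r|\le v_r(0)$, $\ \cA v_r(t,x,y)=D(t,x,y)(v_r-g_r)(w)$, and $\cL v_r(0)=(v_r-g_r)(0)$;
\item $\int g_r(w)\Lambda(\od r)$ is at most $C/\rho(|w|\wedge1)$ for $w\ne0$, and at least $c/\rho(|w|)$ for $0<|w|\le1$;
\item $J':=\int v_r(0)\Lambda(\od r)$ is finite if and only if $J$ is, and in that case $\int g_r(0)\Lambda(\od r)=\infty$.
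\end{enumerate}

\smallskip\noindent\textbf{\textit{Construction under (S).}} Put $g_r(w):=\e^{-|w|^2/r^2}$ and $v_r(w):=\bE[g_r(w+L_\bfe)]$. Then $(1-\cL)v_r=g_r$, and $\cA v_r=D\,\cL v_r(w)$ by symmetry. The characteristic function of $L_\bfe$ is positive, so $v_r$ is positive definite. This proves (P1).

For $s=|w|\le1$, the range $r\ge s$ contributes between $\e^{-1}/\rho(s)$ and $1/\rho(s)$ to the integral in (P2). The range $r<s$ contributes at most $\sum_{j\ge0}\e^{-4^j}/\rho(2^{-j-1}s)\le C/\rho(s)$, by concavity. As $g_r$ decreases in $|w|$, we get (P2). It implies (P3), because $g_r(0)=1$.

\smallskip\noindent\textbf{\textit{Construction under (M).}} Write $\lambda=1/r$, so that $\Lambda$ becomes the Lebesgue measure on $[1,\infty)$ plus a unit mass at $1$. Let $\hat I(\lambda):=\bE[\e^{-\lambda I}]$. The function $f_\lambda(w):=2\e^{-\lambda|w|}-\e^{-2\lambda|w|}$ lies between $\e^{-\lambda|w|}$ and $2\e^{-\lambda|w|}$, and its Fourier transform is
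\[
\frac{12\lambda^3}{(\lambda^2+\xi^2)(4\lambda^2+\xi^2)}.
\]
Hence
\[
v_r(w):=\frac{\bE[f_\lambda(w+I'-I)]}{\phi(\lambda)\hat I(\lambda)}
\]
is even, positive definite and of class $C^2_b$, and $v_r(0)$ is comparable to the integrand of $J$.

Put $F(w):=\bE[f_\lambda(w+I')]$. The operator $1-\cL$ multiplies $\e^{i\xi w}$ by $1/\bE[\e^{i\xi L_\bfe}]$. Thus \eqref{eq:WH} and Fourier inversion give
\[
\phi(\lambda)\hat I(\lambda)\,(1-\cL)v_r(w)=F(w)-\beta F'(w)+\int_0^\infty\big(F(w)-F(w+y)\big)\Pi(\od y).
\]
For $w\ge0$, the right-hand side involves $F$ only on $[0,\infty)$, where $F(w)=2\hat I(\lambda)\e^{-\lambda w}-\hat I(2\lambda)\e^{-2\lambda w}$. So $(1-\cL)v_r=g_r$ on $[0,\infty)$, with
\[
g_r(w):=2\e^{-\lambda|w|}-c_\lambda\e^{-2\lambda|w|},\qquad c_\lambda:=\frac{\phi(2\lambda)\hat I(2\lambda)}{\phi(\lambda)\hat I(\lambda)}\le2\,\frac{\hat I(2\lambda)}{\hat I(\lambda)}\le2.
\]
Since $\sfp$ is non-decreasing and $v_r$ is even, $\cA v_r=D\,\cL v_r(|w|)$. This proves (P1). Property (P2) follows from $\e^{-|w|}/|w|\le\int_1^\infty g_{1/\lambda}(w)\od\lambda\le2/|w|$.

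To complete (P3), suppose that $\int_1^\infty(2-c_\lambda)\od\lambda<\infty$. Then $\sum_j(1-\hat I(2^{j+1}\lambda)/\hat I(2^j\lambda))<\infty$ for almost every $\lambda\in[1,2]$, and so $\bP(I=0)=\hat I(\infty)>0$. The integrand of $J$ is then at least $\bP(I=0)^2/\phi(\lambda)\ge c/\lambda$, whence $J=\infty$.

\smallskip\noindent\textbf{\textit{Proof of (a).}} Let $Z=X-Y$ for two solutions, and $A_t:=\int_0^tD(s,X_s,Y_s)\od s$. It\^o's formula for $\e^{-A}v_r(Z)$ and (P1) give
\[
v_r(0)\,\bE[1-\e^{-A_T}]\le v_r(0)-\bE[\e^{-A_T}v_r(Z_T)]\le\bE\Big[\int_0^Tg_r(Z_s)D(s,X_s,Y_s)\od s\Big].
\]
Integrating against $\Lambda$ and using (P2), we obtain $J'\,\bE[1-\e^{-A_T}]\le CT$. Hence $A_T=0$ a.s., and $\bE[|Z_t|^2]=\bE[A_t]\int|z|^2\nu(\od z)=0$. Since (A1) and (A2) hold, Proposition~\ref{prop:Euler} applies.

\smallskip\noindent\textbf{\textit{Proof of (b).}} The functions $V_n:=\int_{[1/n,1]}(v_r(0)-v_r)\Lambda(\od r)$ increase to an even continuous function $V\le2J'$. By (P1) and (P2), $\cA V_n\ge-J'$ and $\liminf_n\cA V_n\ge D\,(c/\rho(|w|)-J')$. This gives condition (i) of Proposition~\ref{prop:no} on a small ball. The inner double integral in (ii) equals $2\sfp(1-\sfp)V(z)$. Moreover,
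\[
\int V_n\,\od\nu=\cL V_n(0)\ge\int_{[1/n,1]}g_r(0)\Lambda(\od r)-J'\longrightarrow\infty
\]
by (P3). Thus (ii) holds as well.
\end{proof}

\begin{rema}\leavevmode
\begin{enumerate}[(1)]
\item Under (S), let $\nu$ have index $\alpha$ with $0<\alpha<m$. Then $\bE[\e^{i\langle\xi,L_\bfe\rangle}]\asymp(1+|\xi|^\alpha)^{-1}$, and Parseval's identity gives $v_r(0)\asymp r^\alpha\asymp H_0(r)$. With the policies of Remark~\ref{rem:every}, the test in Corollary~\ref{cor:switch}(b) is therefore exact in every dimension $m>\alpha$.

\item Under (M), we have
\[
\bE\big[\e^{-\lambda|I-I'|}\big]=\frac1\pi\int_\bR\frac{\lambda}{\lambda^2+\xi^2}\,|\bE[\e^{i\xi I}]|^2\od\xi\ge\frac c\lambda,\qquad\lambda\ge1.
\]
So $J=\infty$ for symmetric $\nu$. If there are no negative jumps, $I$ is exponential and $|I-I'|$ has the same law. The integrand of $J$ is then $1/\phi(\lambda)\ge c/\lambda$, and again $J=\infty$. This is the order preserving case of \cite{FL10,DL12}.

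\item Under (M), let $\nu(\od z)=|z|^{-1-\alpha}\e^{-|z|}\1_{\{z<0\}}\od z$ with $1<\alpha<2$. Then $L$ has the Laplace exponent $\Psi(s)=\Gamma(-\alpha)((1+s)^\alpha-1-\alpha s)$, and $S$ is exponential with the parameter $s_0>0$ given by $\Psi(s_0)=1$. By \eqref{eq:WH}, $\bE[\e^{-sI}]=(s-s_0)/(s_0(\Psi(s)-1))$. The formula in (2) shows that the integrand of $J$ is $O((\lambda^{\alpha-3}+\lambda^{-\alpha})\log\lambda)$. Hence $J<\infty$, and the logistic policy $\sfp(x)=1/(1+\e^{-x})$ admits no strong solution under the quantile execution. The restriction $\alpha\le1$ in Remark~\ref{rem:index} is thus needed even on the real line.
\end{enumerate}
\end{rema}

\appendix

\section{Euler approximations for SDEs driven by random measures}

For a predictable triple $\vartheta$ of drift, diffusion and jump integrands, we write $\vartheta\cdot M$ for the sum of the three integrals as in \eqref{eq:SDE}, and $|\vartheta|_t^2$ for the sum of the three squared norms as in (A1). With $\Sigma:=(\bar b,a_\bfh,\gamma_\bfh)$, the SDE becomes $X=x_0+\Sigma(\cdot,X_-)\cdot M$. Stopping and Doob's inequality give
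\begin{equation}\label{eq:Lenglart}
\bP\Big(\sup_{t\le T}|(\vartheta\cdot M)_t|>\ep\Big)\le\frac{C\eta}{\ep^2}+\bP\Big(\int_0^T|\vartheta_t|_t^2\od t\ge\eta\Big),\qquad\ep,\eta>0.
\end{equation}
Let $[t]_n$ be the largest multiple of $T/n$ strictly below $t$, with $[0]_n=0$. The Euler approximations are defined by $X^n=x_0+\Sigma(\cdot,X^n_{[\cdot]_n})\cdot M$.

Under (A1), stopping, Doob's inequality and Gronwall's lemma show that \eqref{eq:moment} holds for every solution and every $X^n$, with $K$ depending only on $T$ and $\int_0^TG$. For each of these processes and for stopping times $\sigma\le\sigma'\le(\sigma+\ep)\wedge T$, it follows that
\begin{equation}\label{eq:Aldous}
\bE[|X_{\sigma'}-X_\sigma|^2]\le C(1+|x_0|^2)\sup_{t\le T}\int_t^{(t+\ep)\wedge T}G(s)\od s.
\end{equation}

\begin{prop}\label{prop:Euler}
Assume {\rm(A1)}, {\rm(A2)} and pathwise uniqueness. Then $X^n$ converges uniformly in probability to a strong solution of \eqref{eq:SDE}. This solution satisfies \eqref{eq:moment}, and its law solves the martingale problem for $\cL_\bfh$.
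\end{prop}

The argument is that of Gy\"ongy and Krylov \cite{GK96}. We implement it with the following compactness theorem of Jacod and M\'emin \cite{JM81}. If $(\Xi^n)$ is a tight sequence of random elements of a Polish space $\mathsf S$, then there are a subsequence and a probability measure $\bQ$ on $\Omega\times\mathsf S$, with first marginal $\bP$, such that $\bE[\Theta(\cdot,\Xi^n)]\to\int\Theta\,\od\bQ$ along the subsequence for every bounded measurable $\Theta$ which is continuous in its second argument.

\begin{proof}
Let $\bD$ be the Skorokhod space of $\bR^m$-valued paths on $[0,T]$. Take two sequences $n_j,n'_j\to\infty$. By \eqref{eq:moment}, \eqref{eq:Aldous} and Aldous' criterion, the pairs $(X^{n_j},X^{n'_j})$ are tight in the Skorokhod space $\mathsf S$ of $\bR^{2m}$-valued paths. Pass to a subsequence with limit $\bQ$ as above, and let $(\xi,\xi')$ be the canonical process.

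The increments of the noise after time $t$ are independent of $\cF_t$, and the functionals $\int_0^s(\xi_v,\xi'_v)\od v$ are continuous on $\mathsf S$. Hence, under $\bQ$, these increments are independent of the $\sigma$-field generated by $\cF_t$ and these functionals for $s\le t$. It follows that $M_B$ and $M_J$ remain white noises and a Poisson random measure for the usual augmentation of the filtration generated by $(\cF_t)$ and $(\xi,\xi')$.

\smallskip\noindent\textbf{\textit{The limits are solutions.}} For $N\ge1$, choose finitely many points $x^i$ and continuous functions $\chi_i\ge0$, supported within distance $1/N$ of $x^i$, such that $\sum_i\chi_i\le1$ with equality on $\{|x|\le N\}$. For a path $\xi\in\bD$, let $\bar\xi_t$ be its mean over the interval of length $T/N$ ending at $[t]_N$, with $\xi:=0$ at negative times. Put
\[
\vartheta^N(t,\xi):=\sum_i\chi_i(\bar\xi_t)\Sigma(t,x^i),\qquad R^N(\xi):=\int_0^T|\Sigma(t,\xi_t)-\vartheta^N(t,\xi)|_t^2\od t.
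\]
By (A1), (A2) and dominated convergence, $R^N(\xi)\to0$ for every $\xi\in\bD$. For the same reasons, if $\xi^n\to\xi$ in $\bD$, then
\begin{equation}\label{eq:cmt}
\int_0^T|\Sigma(t,\xi^n_{[t]_n})-\vartheta^N(t,\xi^n)|_t^2\od t\longrightarrow R^N(\xi).
\end{equation}
The process $\vartheta^N(\cdot,\xi)\cdot M$ is a finite sum of integrals of deterministic integrands, multiplied by continuous functionals of $\xi$. Therefore,
\[
\Theta^N(\omega,\xi):=\int_{[0,T]}1\wedge\big|\xi_t-x_0-(\vartheta^N(\cdot,\xi)\cdot M)_t(\omega)\big|\,\big(\od t+\delta_T(\od t)\big)
\]
is continuous in $\xi$. We apply \eqref{eq:Lenglart} to $\Sigma(\cdot,X^n_{[\cdot]_n})-\vartheta^N(\cdot,X^n)$ and pass to the limit, using \eqref{eq:cmt} and the extended continuous mapping theorem. This gives
\[
\int\Theta^N\od\bQ\le(T+1)\Big(\ep+\frac{C\eta}{\ep^2}+\bQ(R^N\ge\eta)\Big).
\]
Under $\bQ$, $\vartheta^N(\cdot,\xi)\cdot M\to\Sigma(\cdot,\xi_-)\cdot M$ uniformly in probability, again by \eqref{eq:Lenglart}. Letting $N\to\infty$, then $\eta\to0$ and $\ep\to0$, we see that $\xi$ solves \eqref{eq:SDE} under $\bQ$. The same holds for $\xi'$.

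\smallskip\noindent\textbf{\textit{Conclusion.}} Pathwise uniqueness gives $\xi=\xi'$ $\bQ$-a.s. Hence $\sup_t|X^{n_j}_t-X^{n'_j}_t|\to0$ in probability along the subsequence. As the two sequences were arbitrary, $(X^n)$ is Cauchy for uniform convergence in probability. Its limit $X$ is c\`adl\`ag and adapted to the augmented filtration of the noise. By (A1), (A2) and \eqref{eq:Lenglart}, it solves \eqref{eq:SDE}.

Finally, for $f\in C^2_c(\bR^m)$, It\^o's formula writes $f(X_t)-f(x_0)-\int_0^t\cL_\bfh f(s,X_s)\od s$ as a sum of integrals against $M_B$ and $\tilde M_J$. Their integrands are bounded by $\|\nabla f\|_\infty$ times the norms of $a_\bfh$ and $\gamma_\bfh$. By (A1) and \eqref{eq:moment}, they are martingales.
\end{proof}

\end{document}
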